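# Rearrangement on Lattices without Wasted Travel: Limit Laws and an Exact Algorithm for Random Labeled Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pick-n-swap rearrangement, an end-effector holding one item at a time must sort the items stored in a lattice. For fully labeled items, its Euclidean travel is at least the sum of the distances from the items to their goals. We ask how often this bound is attained exactly, and call an instance *perfect* when it is. For uniformly random instances, the answer depends on the dimension. On an $m\times m$ lattice, the probability of being imperfect is asymptotic to $2.84\ldots/(\log m\log\log m)^2$. On cubic lattices of side $m$ in a fixed dimension $d\ge3$, the probability of being perfect tends to an explicit constant strictly between $0$ and $1$. There, the least excess travel, multiplied by $m^{(d+1)/(d-1)}$, converges to an explicit compound Poisson law. We also give an algorithm that returns an exactly optimal plan for every labeled instance. Although the problem is NP-hard, in any fixed dimension the algorithm runs in expected linear time on uniformly random instances, in the real RAM model.

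## 1. Introduction

A robot that restocks a shelf or a storage grid spends its time grasping items and moving between them. Yu [1] introduced the *pick-n-swap* model for such tasks. Every lattice cell stores an item, and the end-effector can exchange the item it holds with the item in a cell. With distinct labels, an instance is a permutation, and following its cycles minimizes the number of swaps. Yu showed that minimizing travel is easy in 1D and NP-hard from 2D on. He also showed that cycle following is optimal in the asymptotic sense for random instances: on an $m\times m$ lattice, it spends $O(m\log m)$ expected travel on moving between cycles.

We ask whether any of this extra travel is necessary. A cycle can be handled at no extra distance if an item of another cycle is carried directly over one of its cells. Among generic points of the plane, this never happens. On a lattice, how often it happens is a question about greatest common divisors. These coincidences turn out to govern the optimum.

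Call the least travel, minus the sum of the item-to-goal distances, the *waste*. For fully labeled items and Euclidean travel, we make the following contributions.

- **An exact algorithm.** For any side lengths and any prices of swaps and travel, OptPlanLTR returns an optimal plan. For a uniformly random instance with $n$ items in a fixed dimension, its expected running time on a real RAM is $O(n)$, the same order as greedy cycle following (Theorem 3.1).
- **No waste in 2D.** A uniformly random $m\times m$ instance has waste exactly zero with probability tending to $1$. We find the sharp asymptotics of the failure probability (Theorem 5.1).
- **A limit law from 3D on.** For uniformly random instances on cubes of fixed dimension $d\ge3$, the probability of zero waste tends to a constant in $(0,1)$. We determine the limiting distribution of the waste, whose scale is $m^{-(d+1)/(d-1)}$ (Theorem 6.1).
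- **The transition.** On $m\times m\times h$ lattices with $h\le m$, a uniformly random instance has zero waste with probability tending to $1$ if and only if $h=o(\log m)$ (Corollary 6.1).

**Related work.** Routing a unit-capacity vehicle that may set objects down temporarily was studied on lines and circles by Atallah and Kosaraju [2], and on trees by Frederickson and Guan [3]. Graf [4] treats a robot that sorts by swapping boxes, giving a polynomial algorithm for trees and a hardness result for planar graphs. Kerivin et al. [5] represent preemptive stacker crane tours by trees. Proposition 3.1 adapts the tree viewpoint of these works to pick-n-swaps.

For random inputs, Treleaven, Pavone and Frazzoli [6] use the small number of cycles of a random permutation to obtain asymptotically optimal stacker crane tours. Yu [1] uses the same fact on lattices, and observes in simulation that switching between cycles leaves little extra distance. Gao and Yu [7] extend the model to several buffers. To our knowledge, exact optimality and the distribution of the waste have not been analyzed for random lattices beyond 1D.

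We use several classical tools: subset dynamic programming [8, 9], cycle statistics [10], and Poisson approximation for permutations with forbidden positions [11]. The logarithm that distinguishes 2D is the one in Guy and Kelly's count of $\Theta(m^4\log m)$ collinear triples in a square grid [12]. We need versions of this count for a given middle point, including points near the boundary and triples that are only nearly collinear.

**Organization.** Sec. 2 fixes the model, and Sec. 3 gives the exact algorithm. Sec. 4 expresses the waste through short cycles. Secs. 5 and 6 treat 2D and higher dimensions. Sec. 7 discusses what remains open.

## 2. Problem Formulation

Fix $d\ge2$. The cells form the lattice $\Lambda=\prod_{i=1}^d\{0,\dots,m_i-1\}$, and $n=|\Lambda|$. An instance is a permutation $\sigma$ of $\Lambda$: the item initially at $a$ must reach $\sigma(a)$. For $d=2$, this is the problem LTR of [1].

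The end-effector starts and ends empty at the corner $r=0$. We regard an empty hand or cell as holding a *phantom* item, so that every operation exchanges the contents of the hand and a cell. A plan operating at $p_1,\dots,p_N$, with $p_0=p_{N+1}=r$, costs

$$
c_pN+c_t\sum_{i=0}^{N}|p_i-p_{i+1}|,\qquad c_p,c_t\ge0. \tag{1}
$$

Items are carried one at a time, so the travel is at least $D=\sum_a|a-\sigma(a)|$. The *waste* $W$ is the least travel of a plan solving the instance, minus $D$. The instance is *perfect* if $W=0$.

A *cycle* is an orbit of $\sigma$ of length at least two. Its *edges* are the pairs $(a,\sigma(a))$ with $a$ in the cycle. Let $N^*=\sum_c(|c|+1)$, summed over the cycles. Let $K_k$ be the number of cycles of length at most $k$, and let $R$ be the length of the orbit of $r$.

In all probabilistic statements, $\sigma$ is uniform. We use the following standard facts [10].

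- $R$ is uniform on $\{1,\dots,n\}$.
- Conditioned on having prescribed orbits, $\sigma$ is uniform on the remaining cells.
- The expected number of ordered $j$-tuples of distinct orbits with lengths $k_1,\dots,k_j$ is $1/(k_1\cdots k_j)$ if $\sum k_i\le n$, and $0$ otherwise.

Expanding in factorial moments, and allowing for the orbit of $r$, gives

$$
\mathbb E[x^{K_k}\mid R]\le x\exp\Big((x-1)\sum_{i=2}^k\frac1i\Big)\le xk^{x-1}\qquad(x\ge1). \tag{2}
$$

The positive constants $C$ and $\varepsilon$ may change from line to line. They, and all implied constants, depend only on $d$ and on parameters declared fixed. Logarithms are natural. Running times refer to a real RAM with square roots.

## 3. Optimal Fully-Labeled Rearrangement

### 3.1 Cycle Following with Nesting

Consider a $3\times3$ instance with cycles $(0,0)\leftrightarrow(2,2)$ and $(1,1)\leftrightarrow(0,2)$. The first item passes over $(1,1)$. It can be parked there while the second cycle is followed, and the last swap of that cycle retrieves it. The instance is therefore perfect.

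To describe such plans in general, add a *root edge* $e_0=(r,r)$. A *nesting* gives each cycle an *entry*, which is one of its cells, and a *host*, which is $e_0$ or an edge of another cycle. Following hosts from any cycle must lead to $e_0$. The cycles hosted by an edge are its *guests*, and they are ordered. If the guests of $(a,b)$ have entries $v_1,\dots,v_j$, the waste on that edge is

$$
|a-v_1|+|v_1-v_2|+\dots+|v_j-b|-|a-b|.
$$

An edge without guests has waste zero. The waste of a nesting is the sum over all edges, including $e_0$.

**Proposition 3.1.** *The least waste of a nesting is $W$, and the minimum of (1) is $c_pN^*+c_t(D+W)$. A nesting of least waste yields an optimal plan in $O(n)$ time.*

*Proof.* Execute a nesting recursively, starting with $e_0$. To traverse an edge, visit its guests in order. For each guest, swap at its entry and then traverse its edges, swapping at the end of each. The last of these swaps retrieves the item parked at the entry. This plan uses $N^*$ operations, and its travel is $D$ plus the waste of the nesting.

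Now take any plan. Every cell of a cycle needs an operation that deposits its goal item. The first operation in the cycle is not of this kind, since no item of the cycle has yet been picked up. Thus $N\ge N^*$, as observed in [1].

Each leg of the plan carries exactly one item, possibly the phantom. The legs of the item from $a$ form a route from $a$ to $\sigma(a)$. Those of the phantom form a closed route through $r$.

For each orbit $o$ that the plan touches, let $v_o$ be the cell of its first operation, and call the item deposited by that operation the *parent* of $o$. The parent's route passes through $v_o$. The parent is the phantom or comes from an orbit touched earlier.

Process the touched fixed points in reverse order of first touch. Splice the closed route of each into its parent's route, and let that parent inherit its children. Afterwards, each cycle has an entry on the route of the phantom or of an item from an earlier cycle. Order these entries along each route and shortcut all other stops. The result is a nesting whose travel is at most that of the plan. ∎

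### 3.2 Algorithm Description

The algorithm first fuses the long cycles, which can host one another for free. It certifies this using only midpoints of edges.

Given a threshold $k$, call a cycle *long* if its length exceeds $k$, and *short* otherwise. Let $c^*$ be a longest cycle, chosen by a fixed rule. The instance is *$k$-regular* if $c^*$ is long and, for every other long cycle $c$, each of $c$ and $c^*$ has more than $K_k$ edges whose midpoints are cells of the other.

For a cell $z$ of a long cycle, the *fused problem at $z$* is the nesting problem on the following *units*. Each short cycle is a unit. One further unit owns all edges of the long cycles, and its only allowed entry is $z$.

**Lemma 3.1.** *In a $k$-regular instance, every fused nesting can be converted in $O(n)$ time to a nesting with the same waste. For some $z$, the fused problem has optimum $W$. If $R>k$, one can take $z=r$.*

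*Proof.* In a fused nesting, at most $K_k$ edges of long cycles have guests. Put the long cycle $c_1$ containing $z$ in the place of the fused unit. If $c_1\ne c^*$, enter $c^*$ at the midpoint of a guest-free edge of $c_1$. Enter every other long cycle at the midpoint of a guest-free edge of $c^*$. Regularity supplies these edges, and they are distinct because an edge has only one midpoint. No waste is added.

Conversely, take an optimal nesting and a long cycle with no long ancestor. Let $z$ be its entry. Deleting all other long cycles from the guest lists gives a fused nesting at $z$. By the triangle inequality, its waste is at most $W$. If $R>k$, we may further move the fused unit to the front of the guest list of $e_0$, with entry $r$, at no cost. ∎

The fused problem is solved by dynamic programming in the style of [8, 9].

**Lemma 3.2.** *A nesting problem with $u$ units, $1\le s\le n$ allowed entries and at most $n$ non-root edges can be solved in $O(3^us^2n)$ time.*

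*Proof.* For a set $X$ of units, define three minima.

- $F(c,X)$ is the least waste on the edges of $c$ and $X$, when $X$ is the set of descendants of the unit $c\notin X$.
- $G(e,X)$ is the least waste on $e$ and the edges of $X$, when $X$ consists of the guests of $e$ and their descendants.
- $U(v,v',X)$ is the least cost of a guest list with first entry $v$ and last entry $v'$, whose members and their descendants form $X$. The cost is the length of the path through the entries plus the waste on the edges of $X$.

Let $c_v$ be the unit of entry $v$. Set $G(e,\emptyset)=0$, and set $U=\infty$ unless both entries belong to units of $X$. Then

$$
\begin{aligned}
U(v,v,X)&=F(c_v,X\setminus\{c_v\}),\\
U(v,v',X)&=\min_{\emptyset\ne Y\subsetneq X,\ v''}\big[U(v,v,Y)+|v-v''|+U(v'',v',X\setminus Y)\big]\quad(v\ne v'),\\
G((a,b),X)&=\min_{v,v'}\big[|a-v|+U(v,v',X)+|v'-b|\big]-|a-b|\quad(X\neq\emptyset),\\
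F(c,X)&=\min\sum_{e\text{ of }c}G(e,X_e).
\end{aligned}
$$

The last minimum is over partitions of $X$ into possibly empty sets $X_e$. It is computed with one table for each prefix of the edge list of $c$, at a total cost of $O(3^u)$ per edge.

Evaluate all tables in order of increasing $|X|$. This takes $O(3^us^3+2^us^2n+3^un)$ time. The optimum is $G(e_0,X)$ with $X$ the set of all units, and backtracking recovers a nesting. ∎

### 3.3 Algorithm Outline and Optimality Properties

> **Algorithm 1: OptPlanLTR$(\sigma)$**
>
> 1. Find the cycles and the least $k\in[1,\sqrt n]$ for which $\sigma$ is $k$-regular.
> 2. If there is none, set $k=n$, apply Lemma 3.2 to all cycles, and go to step 5.
> 3. If $R>k$, solve the fused problem at $r$. Otherwise, solve it at every cell of a long cycle and keep the best solution.
> 4. Convert the solution to a nesting by Lemma 3.1.
> 5. Return the plan given by Proposition 3.1.

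The running time is small because the threshold found in step 1 has a rapidly decaying tail.

**Lemma 3.3.** *For $1\le k\le\sqrt n$, we have $\Pr(\sigma\text{ is not }k\text{-regular}\mid R)\le Ce^{-\varepsilon k^{1/3}}$.*

*Proof.* We may assume that $k$, and hence $n$, is large. Put $x=k^{1/3}$. By (2), $\Pr(K_k>x\mid R)\le2k2^{-x}$.

Let $\rho(j)$ be the probability that a uniform permutation of $j$ points has no orbit longer than $L=\lfloor n/x\rfloor$. For $j\ge L$ we have $j\rho(j)=\sum_{i=1}^L\rho(j-i)$, so induction gives $\rho(j)\le1/\lfloor j/L\rfloor!$. If $R<n/x$, at least $n/2$ cells lie outside the orbit of $r$. Hence

$$
\Pr(\text{no cycle has length at least }n/x\mid R)\le1/\lfloor x/2\rfloor!.
$$

A cell $v$ is the midpoint of $\prod_i\big(2\min(v_i,m_i-1-v_i)+1\big)$ ordered pairs of cells. In each coordinate, at least a third of the values give a factor of at least $m_i/2$. So at least $3^{-d}n$ cells are *central*, meaning midpoints of at least $2^{-d}n$ pairs.

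Condition on $R$ and on all orbit lengths. Then $\sigma$ is obtained from a template of orbits by placing $r$ in a fixed slot and filling the other slots uniformly. Fix two distinct long cycles $A,B$ of the template, and let $\beta=3^{-d}/10$. Reveal $\lfloor\beta|B|\rfloor$ cells of $B$, and then $\lfloor\beta|A|\rfloor$ disjoint edges of $A$, avoiding the slot of $r$. At most $4\beta n$ cells are ever known.

Each revealed cell of $B$ is central with conditional probability at least $\beta$. By the Chernoff bound, we obtain a set $S$ of at least $\varepsilon|B|$ central cells, except with probability $e^{-\varepsilon|B|}$.

Every cell of $S$ remains the midpoint of at least $(2^{-d}-8\beta)n\ge\beta n$ pairs of unrevealed cells. So each revealed edge of $A$ has its midpoint in $S$ with conditional probability at least $\beta|S|/n$. A second Chernoff bound shows that at least $\varepsilon|A||B|/n$ edges of $A$ have midpoints in $B$, except with probability $2e^{-\varepsilon|A||B|/n}$.

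Apply this in both directions to all pairs with one length at least $n/x$ and the other length $i>k$. Such a pair has $\varepsilon|A||B|/n\ge\varepsilon x^2>x$. There are at most $x$ cycles of the first kind. Given $R$, the expected number of cycles of length $i$ is at most $2$. The probability that some pair fails is therefore at most

$$
8x\sum_{i>k}e^{-\varepsilon i/x}=O(x^2e^{-\varepsilon x^2}).
$$

Since $n/x>k$, the instance is $k$-regular outside the three exceptional events. ∎

**Theorem 3.1.** *OptPlanLTR minimizes (1) on every labeled instance, simultaneously for all $c_p,c_t\ge0$. For fixed $d$, arbitrary side lengths and uniformly random $\sigma$, its expected running time on a real RAM is $O(n)$.*

*Proof.* Optimality follows from Proposition 3.1 and Lemmas 3.1 and 3.2.

Let $k^*$ be the final threshold. Each regularity test takes $O(n)$ time. If $k^*=k$, the dynamic program has at most $K_k+1$ units and $kK_k+1$ entries. The total time is then at most

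$$
Ck^24^{K_k}\,n\,\big(1+n\mathbf 1_{R\le k}\big).
$$

Lemma 3.3 gives $\Pr(k^*=k\mid R)\le Ce^{-\varepsilon k^{1/6}}$ for every $k$, including $k=n$. By (2) and Cauchy–Schwarz,

$$
\mathbb E[4^{K_k}\mathbf 1_{k^*=k}\mid R]\le Ck^8e^{-\varepsilon k^{1/6}}.
$$

Since $\Pr(R\le k)=k/n$, the expected time is at most $Cn\sum_kk^{10}(1+k)e^{-\varepsilon k^{1/6}}=O(n)$. ∎

## 4. Waste and Short Cycles

From here on, all sides equal $m$ unless stated otherwise, and $m\to\infty$. The notation $\tilde O$ hides powers of $\log n$.

### 4.1 Edges Passing a Given Cell

The *detour* of $(a,b)$ through $v$ is $\delta(a,v,b)=|a-v|+|v-b|-|a-b|$. Put

$$
\eta=m^{-1/(d-1)},\qquad \tau=\eta^2/m=m^{-(d+1)/(d-1)}.
$$

For $t\ge0$, define

$$
E_t(v)=\{(a,b)\in(\Lambda\setminus\{v\})^2:\delta(a,v,b)\le t\tau\},\qquad \lambda_t(v)=|E_t(v)|/n.
$$

A pair in $E_t(v)$ is *exact* if its detour is zero. Exact pairs have a unique representation

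$$
a=v-iu,\qquad b=v+ju,\qquad i,j\ge1,\quad\gcd(i,j)=1,\quad u\in\mathbb Z^d\setminus\{0\}. \tag{3}
$$

Fix $T\ge0$, and assume that $m$ is large enough that $T\tau<2$. Then $a\ne b$ for every pair in $E_T(v)$, and $v$ lies on the line $ab$ only for exact pairs.

**Lemma 4.1.** *(a) Uniformly in $v$, $\lambda_T(v)=O(\log n)$. (b) Given any two of $a,v,b$, there are $O(\sqrt n)$ choices of the third with $(a,b)\in E_T(v)$.*

*Proof.* If $(a,b)\in E_T(v)$, then $v$ lies in an ellipsoid with foci $a,b$ and minor semi-axis $O(\sqrt{m\tau})=O(\eta)$. Given $a$ and $b$, this leaves $O(m)=O(\sqrt n)$ choices of $v$.

Let $\theta$ be the angle between $v-a$ and $b-v$. Both vectors have length at least $1$, so

$$
\delta(a,v,b)=\frac{2|v-a||b-v|(1-\cos\theta)}{|v-a|+|b-v|+|b-a|}\ge\frac{1-\cos\theta}{2}.
$$

Given $a$ and $v$, the cell $b$ thus lies within $O(m\sqrt\tau)$ of a fixed line. There are $O\big(m(1+m\sqrt\tau)^{d-1}\big)=O(m+m^{(d-1)/2})$ such cells. Symmetry in $a,b$ completes (b).

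In (3), we have $i+j\le m$, and there are at most $(3m/(i+j))^d$ choices of $u$. This gives $O(n\log n)$ exact pairs.

For a non-exact pair, put $z=b-a$ and $p=v-a$. By symmetry, assume $|z_1|=\max_l|z_l|$. Define

$$
\alpha=p_1/z_1,\qquad y_l=p_l-\alpha z_l\quad(2\le l\le d). \tag{4}
$$

Then $y\ne0$, and $|y|$ is at most $\sqrt d$ times the distance from $v$ to the line $ab$. Also $|p|\le3|z|$. So $|\alpha|\le A$ and $|y|\le A\eta$ for a constant $A\ge1$.

Fix $(z_1,p_1)$. Each point $(z_l/m,\,y_l/\eta)$ lies in the square $[-A,A]^2$ and in the planar lattice

$$
\Gamma=\{(i/m,\ (j-\alpha i)/\eta):i,j\in\mathbb Z\},
$$

which has covolume $1/(m\eta)\le1$. We claim that if the square contains a point of $\Gamma$ off the horizontal axis, then it contains only $O(m\eta)$ points of $\Gamma$.

If the points of $\Gamma$ in the square span the plane, the claim follows from Pick's theorem applied to their convex hull. Otherwise they lie on a non-horizontal line. Their second coordinates are then distinct multiples of $1/(\eta|z_1|)$, and the claim follows again.

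Each of the $O(m^2)$ choices of $(z_1,p_1)$ therefore contributes $O((m\eta)^{d-1})=O(m^{d-2})$ non-exact pairs. This proves (a). ∎

### 4.2 Poisson Statistics of Short Cycles

The next estimate is of a standard type [11]. We include a switching proof.

**Lemma 4.2.** *Let $B\subset[N]^2$ have at most $\Delta$ pairs in each row and column. A uniform permutation of $[N]$ uses no pair of $B$ with probability $e^{-|B|/N}+O(\Delta/N)$.*

*Proof.* We may assume that $\Delta\ge1$ and that $\Delta/N$ is small. Fix $(a,b)\notin B$, and let $p$ be the probability that a uniform $B$-avoiding permutation maps $a$ to $b$.

Take an avoiding permutation that does so, and exchange the images of $a$ and some $a'$, allowing $a'=a$. The result avoids $B$ for all but at most $2\Delta$ choices of $a'$. It also determines both $a'$ and the original permutation. Thus $p\le1/(N-2\Delta)$.

An avoiding permutation $f$ arises in this way unless $(f^{-1}(b),f(a))\in B$. Apply the upper bound twice, deleting a row and a column in between. This exception then has probability at most $|B|/(N-2\Delta-1)^2=O(\Delta/N)$. Hence $p=(1+O(\Delta/N))/N$.

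Adding the pairs of $B$ one at a time gives the avoidance probability $\exp\big(-(1+O(\Delta/N))|B|/N\big)$, which implies the claim. ∎

From now on, the threshold for short cycles is $\ell=\lceil\log^4n\rceil$. For a short cycle $c$, let $w(c)$ be the least detour of an edge of another cycle through a cell of $c$, or $\infty$ if there is no such edge. Define

$$
q_m(t)=\frac1n\sum_ve^{-\lambda_t(v)},\qquad \mu_m(t)=\sum_{k=2}^{\ell}\frac{q_m(t)^k}{k}.
$$

Two distinct short cycles *interfere* if an edge of one lies in $E_T(v)$ for a cell $v$ of the other, or if some edge lies in $E_T(v)\cap E_T(v')$ with $v$ in one and $v'$ in the other.

**Lemma 4.3.** *Fix $j\ge1$ and $t_1,\dots,t_j\in[0,T]$. The expected number of ordered tuples of distinct short cycles $(c_1,\dots,c_j)$ with $w(c_i)>t_i\tau$ for all $i$ is*

$$
\prod_{i=1}^j\mu_m(t_i)+\tilde O(n^{-1/2}).
$$

*The probability that some two short cycles interfere is $\tilde O(n^{-1/2})$.*

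*Proof.* Fix lengths $k_1,\dots,k_j\in[2,\ell]$. Plant cycles of these lengths on uniformly random distinct cells, and permute the other cells uniformly. The contribution of these lengths to the expectation is $1/(k_1\cdots k_j)$ times the probability that the planted cycles have the stated property.

For uniformly random distinct cells, Lemma 4.1 gives

$$
\Pr\big((a,b)\in E_T(v)\big)=\tilde O(1/n),\qquad \mathbb E|E_T(v)\cap E_T(v')|=\tilde O(\sqrt n). \tag{5}
$$

By the first estimate, we may ignore the planted edges at a cost of $\tilde O(1/n)$. The remaining requirement is that the rest of the permutation avoid $B$, the union of the sets $E_{t_i}(v)$ over all $i$ and $v\in c_i$, restricted to unplanted cells.

By Lemma 4.1(b), rows and columns of $B$ have size $\tilde O(\sqrt n)$, and the restriction removes $\tilde O(\sqrt n)$ pairs. By (5), overlaps remove $\tilde O(\sqrt n)$ pairs in expectation. Lemma 4.2 therefore gives the probability

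$$
\mathbb E\prod_i\prod_{v\in c_i}e^{-\lambda_{t_i}(v)}+\tilde O(n^{-1/2})=\prod_iq_m(t_i)^{k_i}+\tilde O(n^{-1/2}).
$$

The last step replaces distinct cells by independent ones, at a cost of $\tilde O(1/n)$. Summing over the lengths proves the first claim.

For interference, plant two cycles. The first estimate in (5) covers planted edges. Any given pair of unplanted cells is an edge with probability $O(1/n)$, so the second estimate covers all other edges. Summing over the lengths finishes the proof. ∎

**Proposition 4.1.** *With probability $1-\tilde O(n^{-1/2})$, the following holds: if either $W$ or $\sum_{c\text{ short}}w(c)$ is at most $T\tau$, then the two are equal.*

*Proof.* By Lemmas 3.3 and 4.3 and the uniformity of $R$, we may assume that $\sigma$ is $\ell$-regular, that $R>\ell$, and that no short cycles interfere.

Suppose $\sum w(c)\le T\tau$. By non-interference, edges attaining the values $w(c)$ are distinct and belong to long cycles. Use them as hosts in the fused problem at $r$. Lemma 3.1 gives $W\le\sum w(c)$.

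Suppose $W\le T\tau$. In an optimal nesting, the host of each short cycle has detour at most $T\tau$ through its entry. That host is not $e_0$, whose detour would be at least $2$. By non-interference, these hosts are distinct. Hence $W\ge\sum w(c)$.

Each hypothesis thus implies the other, and together they give equality. ∎

Let $Z$ count the short cycles with $w(c)>0$. Taking $T=0$ gives, for each fixed $j$,

$$
\Pr(W>0)=\Pr(Z>0)+\tilde O(n^{-1/2}),\qquad \mathbb E(Z)_j=\mu_m(0)^j+\tilde O(n^{-1/2}), \tag{6}
$$

where $(Z)_j$ is the falling factorial.

## 5. Perfect Rearrangement in 2D

In 2D, a cell far from the boundary lies on $\Theta(\log m)$ edges in expectation. The average $q_m(0)$ is therefore decided by a thin boundary layer.

**Lemma 5.1.** *Let $d=2$, $L=\log m$ and $I=\int_0^1e^{-2x(1-x)}dx$. Then*

$$
q_m(0)\sim\frac{\pi^2I}{3L\log L}.
$$

*Proof.* Put $M=m-1$. By the eightfold symmetry of the square, it suffices to consider $v=(X,Y)$ with $Y\le X\le M/2$. The cells on the symmetry axes contribute only $O(1/m)$.

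Write $X'=M-X$ and $Y'=M-Y$. Grouping the exact pairs by primitive direction gives

$$
m^2\lambda_0(v)=2XX'+2YY'+2S(X',X)+2S(X,X'), \tag{7}
$$

where

$$
S(a,b)=\sum_{\substack{i,j\ge1\\ \gcd(i,j)=1}}\Big\lfloor\min\Big(\frac ai,\frac{Y'}j\Big)\Big\rfloor\Big\lfloor\min\Big(\frac bi,\frac Yj\Big)\Big\rfloor .
$$

For $y,\rho\ge1$, let $\Psi(y,\rho)$ be the sum of $1/(j\max(i,j))$ over coprime $i,j\ge1$ with $j\le y$ and $i\le\rho j$. Each block of $j$ consecutive integers contains $\varphi(j)$ integers coprime to $j$. With $H_k$ the harmonic numbers, this gives

$$
H_{\lfloor\rho\rfloor}\sum_{j\le y}\frac{\varphi(j)}{j^2}\le\Psi(y,\rho)\le(1+H_{\lfloor\rho\rfloor})\sum_{j\le y}\frac{\varphi(j)}{j^2}. \tag{8}
$$

We also use the classical estimate $\sum_{j\le y}\varphi(j)/j^2=(6/\pi^2)\log y+O(1)$.

*A uniform lower bound.* Let $Y\ge1$. In $S(X',X)$, keep the terms with $j\le Y$ and $i\le jX/Y$. The second minimum is $Y/j\ge1$, and the first is at least $M/(2\max(i,j))\ge1$. Each floor loses at most a factor of two, so $S(X',X)\ge MY\,\Psi(Y,X/Y)/8$. Thus

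$$
\lambda_0(v)\ge\varepsilon\,\frac Ym\,\log Y\,\max\Big(1,\log\frac XY\Big). \tag{9}
$$

*The boundary layer.* Suppose $X/m\to x\in(0,1/2)$ and $YL\log L/m\to s\in(0,\infty)$. In both sums in (7), $a$ and $b$ are $\Theta(m)$, and the terms with $j>Y$ vanish.

Terms with $i\le2j$ are at most $mY/j^2$, and terms with $i>jb/Y$ are at most $m^2/i^2$. Each of these two ranges contributes $O(mYL)$.

Every remaining term equals $\lfloor a/i\rfloor\lfloor Y/j\rfloor$. This is at most $aY/(ij)$, and it is $(1-o(1))aY/(ij)$ uniformly for $j\le Y/L$. Since $\log(Y/L)\sim\log Y\sim L$ and $\log(b/Y)\sim\log L$, (8) gives $S(a,b)\sim(6/\pi^2)aYL\log L$. By (7),

$$
\lambda_0(v)\to2x(1-x)+12s/\pi^2.
$$

*Integration.* The following cells contribute $o(1/(L\log L))$ to $q_m(0)$:

- those with $Y<\sqrt m$, whose proportion is $O(m^{-1/2})$;
- those with $Y\ge mL^{-3/4}$, where (9) gives $\lambda_0\ge\varepsilon L^{1/4}$;
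- those with $Y<mL^{-3/4}$ and $X\le mL^{-1/2}$, whose proportion is $O(L^{-5/4})$.

On the remaining cells, $X/Y\ge L^{1/4}$, so (9) gives $\lambda_0\ge\varepsilon YL\log L/m$. Dominated convergence in the variables $(x,s)$ now yields

$$
q_m(0)L\log L\to8\int_0^{1/2}\!\!\int_0^\infty e^{-2x(1-x)-12s/\pi^2}\,ds\,dx=\frac{\pi^2I}{3}.\qquad∎
$$

**Theorem 5.1.** *For a uniformly random labeled instance on the $m\times m$ lattice,*

$$
\Pr(W>0)\sim\frac{\pi^4I^2}{18\,(\log m\,\log\log m)^2},\qquad \frac{\pi^4I^2}{18}=2.84\ldots
$$

*In particular, with probability tending to $1$, the minimum of (1) is exactly $c_pN^*+c_tD$.*

*Proof.* Since $q_m(0)\to0$, we have $\mu_m(0)\sim q_m(0)^2/2$. Also

$$
\mathbb EZ-\tfrac12\mathbb E(Z)_2\le\Pr(Z>0)\le\mathbb EZ.
$$

The result follows from (6) and Lemma 5.1. ∎

**Remark 1.** The proof identifies the typical obstruction. It is a single cycle of length two, with both cells at distance of order $m/(\log m\log\log m)$ from the boundary, over which no other item passes.

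## 6. Perfect Rearrangement in Higher Dimensions

### 6.1 Cubic Lattices

Let $d\ge3$ and $Q=[0,1]^d$. Let $\kappa_{d-1}$ be the volume of the unit ball in $\mathbb R^{d-1}$. For $x\in Q$, define

$$
g(x)=\sum_{\substack{i,j\ge1\\ \gcd(i,j)=1}}\operatorname{vol}\{u\in\mathbb R^d:x-iu\in Q,\ x+ju\in Q\},
$$

$$
\gamma(x)=\kappa_{d-1}\int_0^1\!\!\int_{\mathbb R^d}|u|\,\big(2\alpha(1-\alpha)|u|\big)^{(d-1)/2}\,\mathbf 1\{x-\alpha u,\ x+(1-\alpha)u\in Q\}\,du\,d\alpha .
$$

Both functions are finite, and they are positive in the interior of $Q$. They account for exact and non-exact pairs, respectively.

**Lemma 6.1.** *Fix $d\ge3$ and $t\ge0$. If $v/m\to x\in(0,1)^d$, then*

$$
\lambda_t(v)\to g(x)+\gamma(x)\,t^{(d-1)/2}.
$$

*Proof.* For fixed $i,j$ in (3), the number of admissible $u$, divided by $n$, tends to the corresponding volume in $g(x)$. It is at most $(3/(i+j))^d$, which is summable for $d\ge3$. The exact pairs therefore contribute $g(x)$.

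For the non-exact pairs, assume $t>0$. We use the coordinates (4) and the lattice $\Gamma$ from Lemma 4.1, with $T=t$. Put $\omega=(m\eta)^{1/4}$, which tends to infinity because $d\ge3$. Among the pairs $(z_1,p_1)$ with $0<|z_1|\le m$ and $|\alpha|\le A$, call one *exceptional* if $\Gamma$ has a nonzero vector of length at most $\omega/(m\eta)$.

Such a vector gives coprime integers $i,j$ with

$$
0<|i|\le\omega/\eta\le m,\qquad |j|\le(A+1)|i|,\qquad |jz_1-ip_1|\le\omega.
$$

Given $i,j$ and the value of $jz_1-ip_1$, the number $z_1$ is fixed modulo $i$ and determines $p_1$. Each $(i,j)$ thus accounts for $O(\omega m/|i|)$ pairs. Summing, there are $O(\omega^2m/\eta)=O(m^2/\omega^2)$ exceptional pairs. By the proof of Lemma 4.1, they account for only $o(n)$ choices of $(z,p)$ with $y\ne0$.

For every other pair, a reduced basis of $\Gamma$ has both lengths $O(1/\omega)$, because the product of the lengths is at most a constant times the covolume. Sums over $\Gamma^{d-1}$ are then Riemann sums of uniformly vanishing mesh. Their density is $(m\eta)^{d-1}=n/m^2$.

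Consequently, the measure with mass $1/n$ at each point $(z/m,\ p_1/m,\ y/\eta)$ with $y\ne0$ converges weakly to Lebesgue measure on the bounded region under consideration.

Write $u=z/m$, and let $\xi$ be the component of $(0,y/\eta)$ orthogonal to $u$. Locally uniformly for $u\ne0$ and $0<\alpha<1$,

$$
\frac{\delta(a,v,b)}{\tau}=\frac{|\xi|^2}{2\alpha(1-\alpha)|u|}+o(1).
$$

For $\alpha\notin[0,1]$, the ratio tends to infinity. Away from a closed null set, membership in $E_t(v)$ therefore becomes

$$
0<\alpha<1,\qquad x-\alpha u,\ x+(1-\alpha)u\in Q,\qquad |\xi|^2\le2t\alpha(1-\alpha)|u|.
$$

For fixed $u$, we have $d(p_1/m)=|u_1|\,d\alpha$ and $d(y/\eta)=(|u|/|u_1|)\,d\xi$. The limiting measure is thus $|u|\,du\,d\alpha\,d\xi$. Integrate over $\xi$ and sum over the choice of the largest coordinate of $u$. Ties have measure zero, and the result is $\gamma(x)t^{(d-1)/2}$. ∎

Define

$$
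q(t)=\int_Qe^{-g(x)-\gamma(x)t^{(d-1)/2}}dx,\qquad \mu(t)=-\log(1-q(t))-q(t).
$$

Here $0<q(0)<1$, and $\mu$ is finite, continuous and decreasing to zero.

**Theorem 6.1.** *Fix $d\ge3$. For a uniformly random labeled instance on the cube of side $m$,*

$$
\Pr(W=0)\to p_d:=(1-q(0))\,e^{q(0)}\in(0,1).
$$

*Moreover, $m^{(d+1)/(d-1)}W$ converges in distribution to the sum of the points of a Poisson process on $(0,\infty)$ whose expected number of points above $t$ is $\mu(t)$.*

*Proof.* Lemma 6.1 and bounded convergence give $q_m(t)\to q(t)$, and hence $\mu_m(t)\to\mu(t)$.

Consider the positive values of $w(c)/\tau$ over the short cycles. Take differences in Lemma 4.3. For any finite family of disjoint intervals of the form $(t,t']$ or $(t,\infty]$, the joint factorial moments of the counts converge to those of independent Poisson variables, with means $\mu(t)-\mu(t')$ or $\mu(t)$. By the method of moments, the counts converge in distribution.

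In particular, $\Pr(Z=0)\to e^{-\mu(0)}=p_d$. Together with (6), this proves the first claim.

The total count is tight, $\mu$ is continuous on $[0,\infty)$, and $\mu(t)\to0$ as $t\to\infty$. Refining the intervals therefore shows that $\sum w(c)/\tau$ converges to the stated Poisson sum. By Proposition 4.1, for each fixed $T$,

$$
\min(W/\tau,\,T)=\min\Big(\sum w(c)/\tau,\,T\Big)
$$

with probability tending to $1$. This proves the second claim. ∎

**Remark 2.** The $(i,j)$ term of $g$ integrates to $(i+j)^{-d}$, so $\int_Qg=\zeta(d-1)/\zeta(d)-1$. Jensen's inequality then gives $p_3<0.62$. The term $i=j=1$ is $\prod_l2\min(x_l,1-x_l)$, whose first two moments are $2^{-d}$ and $3^{-d}$. Hence

$$
2^{-d}-\tfrac12 3^{-d}\le1-q(0)\le\zeta(d-1)/\zeta(d)-1,
$$

and $p_d\sim e\,2^{-d}$ as $d\to\infty$.

### 6.2 From 2D to 3D

The planar behavior survives when layers are stacked, up to a logarithmic height.

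**Corollary 6.1.** *Let $1\le h=h(m)\le m$. A uniformly random labeled instance on the $m\times m\times h$ lattice is perfect with probability tending to $1$ if and only if $h=o(\log m)$.*

*Proof.* A line contains at most $m\le\sqrt n$ cells. In (3), there are at most $(3m/s)^2(1+2h/s)$ choices of $u$ when $i+j=s$. Therefore

$$
\lambda_0(v)=O\big(1+(\log m)/h\big).
$$

Both conclusions of Lemma 4.1 thus hold with $T=0$. The derivation of (6) used the shape of the lattice only through these conclusions and Lemma 3.3, which holds for all side lengths. So (6) holds here too.

Suppose $h=o(\log m)$, and fix $\theta>0$. Count only pairs in the layer of $v$. By (9), $\lambda_0(v)\ge\varepsilon\theta\log(\theta m)/h\to\infty$ for cells at distance at least $\theta m$ from the boundary of their layer. Since $\theta$ is arbitrary, $q_m(0)\to0$. By (6), $\Pr(W>0)\to0$.

Otherwise, $\lambda_0$ is uniformly bounded along a subsequence, so $\mu_m(0)$ is bounded away from zero along it. By (6) and Cauchy–Schwarz,

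$$
\Pr(W>0)\ge\frac{(\mathbb EZ)^2}{\mathbb E[Z^2]}-o(1)=\frac{\mu_m(0)}{1+\mu_m(0)}-o(1).
$$

This does not tend to zero. ∎

## 7. Conclusions and Discussions

For uniformly random labeled instances, exact optimization takes expected linear time, and on square and cubic lattices the short cycles determine the waste with high probability. The worst-case complexity of rearrangement changes between 1D and 2D [1]. The typical presence of waste changes between 2D and 3D, where the sum over the ratios $i:j$ in (3) becomes convergent. Several questions remain.

**Small lattices.** The constants in Theorem 3.1 are not optimized, and its worst-case time bound is exponential. Theorem 5.1 involves $\log\log m$ and should not be read as a numerical estimate for practical sizes. We have not run simulations.

**Partial shuffles.** Suppose that only a random fraction $\rho$ of the items is shuffled. A typical cell in 2D then lies on order $\rho\log m$ edges in expectation. We conjecture that the threshold for being perfect with high probability is at $\rho$ of order $1/\log m$.

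**Partially labeled items.** With interchangeable items, the planner chooses the permutation, so the cycle statistics used here no longer apply. We do not know whether exact optimization is possible in expected polynomial time for the block and column goal patterns of [1].

## References

[1] J. Yu. Rearrangement on lattices with pick-n-swaps: Optimality structures and efficient algorithms. arXiv:2105.05366, 2021.

[2] M. J. Atallah and S. R. Kosaraju. Efficient solutions to some transportation problems with applications to minimizing robot arm travel. *SIAM J. Comput.* 17, 1988.

[3] G. N. Frederickson and D. J. Guan. Preemptive ensemble motion planning on a tree. *SIAM J. Comput.* 21, 1992.

[4] D. Graf. How to sort by walking on a tree. *European Symposium on Algorithms*, 2015.

[5] H. Kerivin, M. Lacroix, A. Quilliot and H. Toussaint. Tree based models and algorithms for the preemptive asymmetric Stacker Crane problem. *RAIRO Oper. Res.* 45, 2011.

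[6] K. Treleaven, M. Pavone and E. Frazzoli. Asymptotically optimal algorithms for one-to-one pickup and delivery problems with applications to transportation systems. *IEEE Trans. Automat. Control* 58, 2013.

[7] K. Gao and J. Yu. On the utility of buffers in pick-n-swap based lattice rearrangement. arXiv:2209.05390, 2022.

[8] M. Held and R. M. Karp. A dynamic programming approach to sequencing problems. *J. SIAM* 10, 1962.

[9] S. E. Dreyfus and R. A. Wagner. The Steiner problem in graphs. *Networks* 1, 1971.

[10] R. Arratia, A. D. Barbour and S. Tavaré. *Logarithmic Combinatorial Structures: A Probabilistic Approach*. European Mathematical Society, 2003.

[11] A. D. Barbour, L. Holst and S. Janson. *Poisson Approximation*. Oxford University Press, 1992.

[12] R. K. Guy and P. A. Kelly. The no-three-in-line problem. *Canad. Math. Bull.* 11, 1968.
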